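# An Iterated-Logarithm Limit to Certainty Equivalence in Team-Optimal Control of Cost-Coupled Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for how many steps a fully decentralized strategy can stay close to the optimal mean-field sharing strategy. The team consists of $n$ Markov chains with $d$ states, coupled only through a bounded Lipschitz cost. Under both information structures, the agents use a common deterministic control law. If the nonzero transition probabilities are bounded below, as in any time-invariant model, the certainty-equivalent strategy is shown to lose $\mathcal O\big(\sqrt{T/(n\Lambda_d(T))}\big)$ per step over horizon $T$, where $\Lambda_d$ is the $d$-fold iterated logarithm. No mixing or convexity is required. Conversely, for each $d\ge6$, a time-invariant model is constructed in which every fully decentralized strategy loses at least a constant multiple of $\min\{1,\sqrt{T/(n\Lambda_{d-5}(T))}\}$ per step, for all large $n$ and $T$. The number of logarithms in the worst case is therefore the number of states, to within five. As a consequence, the per-step loss vanishes in every time-invariant model of this kind if and only if $T/n$ grows more slowly than every iterated logarithm of $n$.

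## I. Introduction

### A. Motivation

Large teams of similar agents, such as electrical loads or robots in a swarm, often operate for a very large number of steps. If the empirical distribution of their states (the mean-field) is shared at every step, the best common control law is given by a dynamic program [2]. Arabneydi and Aghdam [1] showed that this communication can be dropped at a small price. Their certainty-equivalent strategy replaces the mean-field by a deterministic flow and loses $\mathcal O(1/\sqrt n)$ over a fixed horizon. A designer who wants to use it also needs to know how long the horizon may be.

Related approximation bounds appear in [3]–[5], and the optimal dependence on $n$ for continuous states is studied in [6]. Long horizons require additional structure. In the context of games, it is shown in [7] that coupling in the dynamics can drive the mean-field away from its deterministic flow within $\mathcal O(\log n)$ steps. Under a contraction condition, the deviation is bounded uniformly in time [8]. Between these cases lie agents with independent dynamics and a coupled cost. For them, the one-step error recursion of [1], [7] gives a loss of $\mathcal O(T/\sqrt n)$ per step, which vanishes for $T=o(\sqrt n)$.

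This paper determines the range of horizons for such cost-coupled teams, with the strategy classes of [1]. In every time-invariant model with a Lipschitz cost, certainty equivalence holds for $T=\mathcal O(n)$, and even for $T$ of order $n\log^*n$. For each fixed number of logarithms, however, there is a model in which it fails at $T$ of order $n\log\cdots\log n$. In contrast to [7], the failure involves no instability. It occurs because agents who share the mean-field can retain favorable fluctuations, one small batch at a time. A fixed finite model needs time to prepare small batches, and the iterated logarithm measures that time.

Several ingredients have precedents. Rectifying fluctuations by feedback is the principle of Maxwell's demon; see [9], and [10] for many particles under a common control. Isolating a few agents by repeated random splitting is used in the control of random populations [11], [12], where the question is almost-sure reachability without a deadline. Nested constructions give polynomial synchronization times in the adversarial version of that problem [13]. The upper bound below rests on an estimate for martingales of finite nonhomogeneous chains, whose asymptotic structure is studied in [14]. A general bounded martingale can have variation of order $\sqrt T$ [15]. The main technical result here is that this order cannot be attained with boundedly many states and nonzero transition probabilities bounded below.

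Section II states the problem. Section III contains the upper bound, the example and their consequences, and Section IV concludes. Two martingale lemmas are proved in the Appendix.

### B. Notation

The set $\{1,\dots,k\}$ is written $\mathbb N_k$, the indicator function is $\mathbb 1(\cdot)$, and $\Delta(\mathcal X)$ is the set of probability row vectors on $\mathcal X$. The letters $C$ and $c$ denote positive constants that may change from line to line. For $x\ge1$, define
$$\Lambda_0(x):=x,\qquad \Lambda_{k+1}(x):=1+\ln\Lambda_k(x).$$
These functions are nondecreasing, and induction on $k$ gives
$$1\le\Lambda_{k+1}\le\Lambda_k,\qquad \Lambda_{k+1}=\Lambda_k\circ\Lambda_1,\qquad \Lambda_k(\theta x)\le \theta\Lambda_k(x)\ \text{ for }\theta\ge1. \tag{1}$$
In particular, $x/\Lambda_k(x)$ is nondecreasing and at least $1$.

## II. Problem Formulation

There are $n$ agents, a horizon $T$, a state space $\mathcal X$ with $d$ elements, and a finite action space $\mathcal U$. Agent $i$ has state $x^i_t$ and action $u^i_t$. The initial states are i.i.d. with law $z_1$. Given the past, the agents move independently, and $x^i_{t+1}$ has law $P_t(\cdot\,|\,x^i_t,u^i_t)$. The mean-field is $m_t(x):=\frac1n\sum_i\mathbb 1(x^i_t=x)$, and the cost of a strategy $\mathbf g$ is
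$$J(\mathbf g):=\mathbb E\Big[\sum_{t=1}^T\frac1n\sum_{i=1}^n\ell_t(x^i_t,u^i_t,m_t)\Big].$$
This is the model of [1] with the mean-field entering only the cost.

As in [1], [2], all agents use the same deterministic control law. Two information structures are compared:
$$\textbf{Mean-field sharing: }\ u^i_t=g_t(x^i_t,m_t),\qquad\quad \textbf{Fully decentralized: }\ u^i_t=\gamma_t(x^i_t).$$
Let $J^*$ be the optimal cost under mean-field sharing.

For $\gamma:\mathcal X\to\mathcal U$, put $P_t^\gamma(x,y):=P_t(y|x,\gamma(x))$ and $\hat c_t(z,\gamma):=\sum_xz(x)\ell_t(x,\gamma(x),z)$. A sequence $\gamma_{1:T}$ generates the flow
$$z_{t+1}=z_tP_t^{\gamma_t}. \tag{2}$$
Let $\hat V$ be the minimum of $\sum_t\hat c_t(z_t,\gamma_t)$ over all such sequences. The *certainty-equivalent strategy* $\hat{\mathbf g}$ of [1, Theorem 1] applies any minimizing sequence. It is fully decentralized and does not depend on $n$. Its loss per step is
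$$\epsilon(n,T):=\frac{J(\hat{\mathbf g})-J^*}{T}\ge0.$$

**Problem 1.** Find how $\epsilon(n,T)$ depends jointly on $n$ and $T$. In particular, identify the horizons $T_n$ for which $\epsilon(n,T_n)\to0$ in every time-invariant model.

## III. Main Results

The upper bound is derived first, and the example follows. The upper bound uses two assumptions.

**Assumption 1.** There is a constant $K$ such that $0\le\ell_t\le K$ and $|\ell_t(x,u,z)-\ell_t(x,u,z')|\le K\|z-z'\|_1$ for all $t,x,u$ and $z,z'\in\Delta(\mathcal X)$.

**Assumption 2.** There is $p\in(0,1)$ such that every $P_t(y|x,u)$ belongs to $\{0\}\cup[p,1]$.

**Remark 1.** Every time-invariant model satisfies Assumption 2. Zero probabilities are allowed, so the chains may be reducible or periodic.

The first task is to show that a martingale of such a chain cannot spread its variance evenly over time. The following definition is suited to an induction on the number of states.

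**Definition 1.** An *$(a,b)$-system of length $L$* consists of:

- finite sets $S_0,\dots,S_L$ of *live* states, with $|S_t|\le a$ for $t<L$, and a separate set $\mathcal E$ of at most $b$ absorbing states, called *exits*;
- a Markov chain $X_t\in S_t\cup\mathcal E$ with transition probabilities in $\{0\}\cup[p,1]$, started from masses $\mu(x)>0$, $x\in S_0$, of arbitrary total, such that every state of $S_t$ has positive mass at time $t$;
- real functions $h_t$ on $S_t\cup\mathcal E$ such that $Y_t:=h_t(X_t)$ is a martingale, where the value $h(e)$ of each exit $e$ does not depend on $t$.

Write $\mathbb E_\mu$ for integration against the resulting finite measure on paths. Let $\mathcal L_t:=\{X_t\in S_t\}$, and let $M_t$ be its mass, which is nonincreasing in $t$. Put
$$v_t:=\mathbb E_\mu[(Y_{t+1}-Y_t)^2],\qquad V:=\sum_{t<L}v_t.$$
Step $t$ is *active* if $v_t\ge1$. It is *$R$-narrow* if it is active and a single interval of length $R/\sqrt{M_t}$ contains all values of $Y_t$ and $Y_{t+1}$ on $\mathcal L_t$.

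**Lemma 1.** *For $R\ge1$, an $(a,b)$-system has at most $CR^4V^{2/3}$ steps that are $R$-narrow, where $C$ depends only on $b$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *For integers $a,L\ge1$, an $(a,b)$-system of length at most $L$ has at most*
$$C\,(L+V)\,\Lambda_{a-1}(L)^{-1/9}$$
*active steps, where $C$ depends only on $a$, $b$ and $p$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *In the setting of Lemma 2, if $V\le1$, then $\sum_t\sqrt{v_t}\le C\sqrt L\,\Lambda_{a-1}(L)^{-1/36}$.*

*Proof.* Let $\lambda:=\Lambda_{a-1}(L)^{1/18}$. Apply Lemma 2 after multiplying all masses by $L\lambda$. It shows that at most $2CL/\lambda$ steps of the original system have $v_t\ge1/(L\lambda)$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2CL/\lambda}$ to the sum. The other steps contribute at most $\sqrt{L/\lambda}$. ∎

The next lemma transfers this estimate to $n$ agents under feedback. Feedback can place many agents in a state where the flow has little mass. The proof removes such agents and then shows that few have been removed.

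**Lemma 4.** *Let Assumption 2 hold. Suppose that $u^i_t=\gamma_t(x^i_t)$, where $\gamma_t$ is chosen as any function of the history of all agents up to time $t$. Let $z_t$ be the flow (2) generated by the realized laws. Then, for a constant $C=C(d,p)$,*
$$\mathbb E\|m_t-z_t\|_1\le C\sqrt{\frac{T}{n\Lambda_d(T)}},\qquad t\in\mathbb N_T.$$

*Proof.* Since $T/\Lambda_d(T)$ is nondecreasing, it suffices to consider $t=T$.

**Step 1: Removal.** Add an absorbing state $\dagger$. Define auxiliary states $\bar x^i_t$, their empirical distribution $\bar m_t$, and a flow $\bar z_t$ recursively, starting from $\bar x^i_1=x^i_1$ and $\bar z_1=z_1$. Let
$$\mathcal K_t:=\{x\in\mathcal X:\bar m_t(x)>2\bar z_t(x)\}.$$
Set $\bar x^i_{t+1}:=\dagger$ if $\bar x^i_t\in\mathcal K_t\cup\{\dagger\}$, and $\bar x^i_{t+1}:=x^i_{t+1}$ otherwise. Let $\bar P_t$ send $\mathcal K_t\cup\{\dagger\}$ to $\dagger$ and agree with $P_t^{\gamma_t}$ on the other rows. Set $\bar z_{t+1}:=\bar z_t\bar P_t$.

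By induction, $\bar m_t\le m_t$ and $\bar z_t\le z_t$ on $\mathcal X$, and $\bar m_t(\dagger)\ge2\bar z_t(\dagger)$. Hence
$$\|m_T-z_T\|_1\le\sum_{x\in\mathcal X}|\bar m_T(x)-\bar z_T(x)|+\bar m_T(\dagger)+\bar z_T(\dagger)\le3\|\bar m_T-\bar z_T\|_1. \tag{3}$$

**Step 2: A pathwise bound.** Fix a realization. Put $h_T:=\operatorname{sign}(\bar m_T-\bar z_T)$ and $h_t:=\bar P_th_{t+1}$. Telescoping gives
$$\|\bar m_T-\bar z_T\|_1=(m_1-z_1)h_1+\sum_{t<T}(\bar m_{t+1}-\bar m_t\bar P_t)h_{t+1}. \tag{4}$$
The law $z_1$, the realized matrices $\bar P_t$ and the functions $h_t$ form a $(d,1)$-system of length $T-1$, with
$$v_t=\sum_{x,y}\bar z_t(x)\bar P_t(x,y)\big(h_{t+1}(y)-h_t(x)\big)^2,\qquad \sum_tv_t\le1.$$

For $x\in\mathcal X\setminus\mathcal K_t$, let $n_t(x,y)$ count the agents with $\bar x^i_t=x$ and $\bar x^i_{t+1}=y$, and let $\nu_t(x,y):=n\bar m_t(x)\bar P_t(x,y)$. Summing over the pairs with $\nu_t(x,y)>0$, define $\chi_t\ge0$ by
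$$\chi_t^2:=\sum_{x,y}\frac{(n_t(x,y)-\nu_t(x,y))^2}{\nu_t(x,y)}.$$
The $t$-th summand of (4) equals
$$\frac1n\sum_{x,y}\big(n_t(x,y)-\nu_t(x,y)\big)\big(h_{t+1}(y)-h_t(x)\big)\le\chi_t\sqrt{2v_t/n}. \tag{5}$$
The inequality uses Cauchy–Schwarz and the bound $\bar m_t\le2\bar z_t$ on $\mathcal X\setminus\mathcal K_t$. It holds on every realization, so the dependence of $h_t$ on the future causes no difficulty.

**Step 3: Expectations.** Given the history up to time $t$, each $n_t(x,y)$ above is binomial with a mean $\nu\ge p$. Its fourth central moment is at most $\nu+3\nu^2$. Therefore $\mathbb E\chi_t^4\le d^4(3+1/p)$. With $\omega:=\Lambda_{d-1}(T)^{1/72}$,
$$\sum_t\chi_t\sqrt{v_t}\overset{(a)}{\le}\omega\sum_t\sqrt{v_t}+\frac1\omega\sum_t\chi_t^2\sqrt{v_t}\overset{(b)}{\le}\frac{C\sqrt T}{\omega}+\frac1\omega\Big(\sum_t\chi_t^4\Big)^{1/2},$$
where $(a)$ uses $\chi\le\omega+\chi^2/\omega$, and $(b)$ uses Lemma 3 and Cauchy–Schwarz. The expectation of the right-hand side is at most $C\sqrt T/\omega$.

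Finally, $\Lambda_d(T)=1+36\ln(\omega^2)\le36\omega^2$ and $\mathbb E\|m_1-z_1\|_1\le\sqrt{d/n}$. The claim follows from (3)–(5). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C=C(d,p)$ such that, for all $n$ and $T$,*
$$\epsilon(n,T)\le CK\min\Big\{1,\sqrt{\frac{T}{n\Lambda_d(T)}}\Big\}.$$

*Proof.* Each $\hat c_t(\cdot,\gamma)$ is $2K$-Lipschitz. Under $\hat{\mathbf g}$, the states at time $t$ are i.i.d., and their law is the optimal flow at that time. Thus
$$J(\hat{\mathbf g})\le\hat V+2KT\sqrt{d/n}.$$
Now take an optimal mean-field sharing strategy, put $\gamma_t:=g_t(\cdot,m_t)$, and let $z_t$ be the flow of these realized laws. Every realization satisfies $\sum_t\hat c_t(z_t,\gamma_t)\ge\hat V$. Therefore
$$J^*=\mathbb E\sum_t\hat c_t(m_t,\gamma_t)\ge\hat V-2K\sum_t\mathbb E\|m_t-z_t\|_1.$$
Lemma 4 and the trivial bound $\epsilon(n,T)\le K$ complete the proof. ∎

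**Remark 2.** Lemma 4 also covers a controller that broadcasts one action to all agents of a fixed model, as in [11], [12]. Suppose that the expected fraction of agents in a target set at time $T$ exceeds, by a fixed margin, the supremum attainable by open-loop action sequences. Then Lemma 4 and (1) force $T\ge c\,n\Lambda_d(n)$.

The following example shows that the iterated logarithm is necessary. Fix $k\ge1$. The model $\mathcal M_k$ has two *bins* $\mathsf A,\mathsf B$, two *entrances* $\mathsf A',\mathsf B'$, and *reservoirs* $\mathsf R_0,\dots,\mathsf R_k$. The initial law is uniform on $\{\mathsf A,\mathsf B,\mathsf R_0\}$. Table I gives the next state under each of three actions, where "or" means a fair coin toss.

**Table I. Transitions of $\mathcal M_k$.**

| State | hold | move | thin |
|---|---|---|---|
| $\mathsf A$ | $\mathsf A$ | $\mathsf B$ | $\mathsf A$ |
| $\mathsf B$ | $\mathsf B$ | $\mathsf A$ | $\mathsf B$ |
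| $\mathsf A'$ | $\mathsf A$ | $\mathsf A$ | $\mathsf A$ |
| $\mathsf B'$ | $\mathsf B$ | $\mathsf B$ | $\mathsf B$ |
| $\mathsf R_0$ | $\mathsf R_0$ | $\mathsf R_1$ | $\mathsf R_0$ |
| $\mathsf R_j$, $0<j<k$ | $\mathsf R_j$ | $\mathsf R_{j+1}$ | $\mathsf R_j$ or $\mathsf R_{j-1}$ |
| $\mathsf R_k$ | $\mathsf R_k$ | $\mathsf A'$ or $\mathsf B'$ | $\mathsf R_k$ or $\mathsf R_{k-1}$ |

The individual cost is affine in the mean-field:
$$\ell(x,u,m):=1-\big(\mathbb 1(x=\mathsf A)-\mathbb 1(x=\mathsf B)\big)\big(m(\mathsf B)-\tfrac16\big).$$
The team therefore pays $1-\rho(m_t)$ at time $t$, where
$$\rho(m):=\big(m(\mathsf A)-m(\mathsf B)\big)\big(m(\mathsf B)-\tfrac16\big).$$
The model is time-invariant, has $k+5$ states, and depends on neither $n$ nor $T$. It satisfies Assumptions 1 and 2 with $K=2$ and $p=1/2$.

**Lemma 5.** *In $\mathcal M_k$, every fully decentralized strategy has $J(\mathbf g)\ge T$.*

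*Proof.* The states at time $t$ are i.i.d. with law $z_t$, and $z_t(\mathsf A')=z_t(\mathsf B')=:\alpha_t$. Only agents starting at $\mathsf R_0$ can visit an entrance, and they do so at most once. Hence $\sum_t\alpha_t\le1/6$.

A control law either permutes the two bins or sends both to the same bin. As long as only permutations have been applied, $z_t(\mathsf A)=z_t(\mathsf B)$ and $\rho(z_t)=0$. After the first merger, one bin has mass at least $2/3$. The other is emptied by the merger and gains at most $\alpha_t$ at step $t$, so its mass is at most $1/6$. Whichever bin is the heavy one, $\rho(z_t)\le0$. The multinomial covariances now give
$$\mathbb E\rho(m_t)=\rho(z_t)-\frac1nz_t(\mathsf B)\big(1+z_t(\mathsf A)-z_t(\mathsf B)\big)\le0.\qquad∎$$

Call a step a *release* if the action at $\mathsf R_k$ is *move*. The next lemma spreads the reservoir population over many releases.

**Lemma 6.** *For all sufficiently large $T$, there is a deterministic schedule of reservoir actions with duration $\tau\le T/26-2$ and $N\ge cT/\Lambda_k(T)$ releases, where $c=c(k)$. At each release, a given agent leaves the reservoirs with probability at least $e^{-k}/(3N)$.*

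*Proof.* For an integer $s_0\ge1$, let $s_{j+1}:=\lceil\log_2(1+s_j)\rceil$. Define routines $F_k,\dots,F_0$, in which every reservoir not mentioned uses *hold*. Routine $F_k$ is one release. For $j<k$, routine $F_j$ repeats the following round $2^{s_j}$ times:

1. Use *move* at $\mathsf R_j$ for one step.
2. Use *thin* at $\mathsf R_{j+1}$ for $s_j$ steps.
3. Run $F_{j+1}$.

The schedule is $F_0$. It has $N=2^{s_0+\dots+s_{k-1}}$ releases.

An agent that begins a round at $\mathsf R_j$ survives the thinning with probability $2^{-s_j}$. Otherwise, it waits at $\mathsf R_j$ for the next round. An agent that begins $F_j$ at $\mathsf R_j$ therefore begins any specified call of $F_{j+1}$ at $\mathsf R_{j+1}$ with probability at least
$$2^{-s_j}(1-2^{-s_j})^{2^{s_j}-1}\ge2^{-s_j}/e.$$
Multiplying over $j$, and by $z_1(\mathsf R_0)=1/3$, gives the release probability.

The durations of the routines satisfy $\tau_k=1$ and $\tau_j=2^{s_j}(1+s_j+\tau_{j+1})$. Since $2^{s_{j+1}}\ge1+s_j$,
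$$\frac{\tau_0}{N}=1+\sum_{j=0}^{k-1}\frac{1+s_j}{2^{s_{j+1}+\dots+s_{k-1}}}\le k+1+s_{k-1}. \tag{6}$$
Choose the largest $s_0$ with $\tau:=\tau_0\le T/26-2$. Raising $s_0$ by one raises each $s_j$ by at most one, and so multiplies $\tau_0$ by at most $2^{k+1}$. Hence $\tau\ge cT$.

Moreover, $s_0\le\log_2T\le2\Lambda_1(T)$ and $s_{j+1}\le2\Lambda_1(s_j)$. By (1), $s_{k-1}\le2^k\Lambda_k(T)$, and (6) gives the bound on $N$. ∎

**Theorem 2.** *For every $k\ge1$, there are constants $c_k>0$ and $n_k$ such that, for all $n,T\ge n_k$, every fully decentralized strategy $\mathbf g$ in the $(k+5)$-state model $\mathcal M_k$ satisfies*
$$\frac{J(\mathbf g)-J^*}{T}\ge c_k\min\Big\{1,\sqrt{\frac{T}{n\Lambda_k(T)}}\Big\}.$$

*Proof.* By Lemma 5, it suffices to find a mean-field sharing strategy for which $\frac1T\sum_t\mathbb E\rho(m_t)$ obeys this bound.

**Step 1: The strategy.** The reservoirs follow the schedule of Lemma 6 and then hold. Put
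$$\delta_t:=m_t(\mathsf A)-m_t(\mathsf B),\qquad \xi_t:=m_t(\mathsf A')-m_t(\mathsf B').$$
Both bins use *move* if $\delta_t\xi_t<0$, or if $\xi_t=0$ and $\delta_t<0$. Otherwise both hold. The larger bin population thus always receives the larger incoming group, so $|\delta_{t+1}|=|\delta_t|+|\xi_t|$.

Let $\delta^*:=|\delta_1|+\sum_t|\xi_t|\le1$. Then $|\delta_t|\le\delta^*$ for all $t$, and $\delta_t=\delta^*$ for $t\ge\tau+3$.

**Step 2: The accumulated imbalance.** The reservoir schedule does not depend on the mean-field. Consequently, one step after a release, $Z:=n\xi_t$ is a sum of $n$ i.i.d. symmetric variables with values in $\{0,\pm1\}$. It satisfies
$$\nu:=\mathbb EZ^2\ge \frac{ne^{-k}}{3N},\qquad \mathbb EZ^4\le\nu+3\nu^2.$$
Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\frac12\min\{\nu,\sqrt\nu\}$. Summing over the $N$ releases,
$$\mathbb E\delta^*\ge\frac{e^{-k}}6\min\big\{1,\sqrt{N/n}\big\}. \tag{7}$$

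**Step 3: The cost.** Let $G$ be the event that each bin initially contains at least $n/4$ agents. By Hoeffding's inequality, $\mathbb P(G^c)\le2e^{-n/72}$. The bins are only ever permuted, so $m_t(\mathsf B)\ge1/4$ for all $t$ on $G$.

On $G$, therefore, $\rho(m_t)\ge\delta^*/12$ for $t\ge\tau+3$, and $\rho(m_t)\ge-\delta^*$ before that. Since $\tau+2\le T/26$,
$$\frac1T\sum_t\rho(m_t)\ge\Big(\frac{25}{26}\cdot\frac1{12}-\frac1{26}\Big)\delta^*=\frac{\delta^*}{24}\quad\text{on }G.$$
Off $G$, the left-hand side is at least $-1$. Hence
$$\frac1T\sum_t\mathbb E\rho(m_t)\ge\frac{\mathbb E\delta^*}{24}-4e^{-n/72}.$$
By (7), the first term is at least $c/\sqrt n$, so it absorbs the second for large $n$. Substituting $N\ge cT/\Lambda_k(T)$ in (7) completes the proof. ∎

For any fixed $T\ge n_k$, Theorem 2 shows that the rate $1/\sqrt n$ of [1] cannot be improved, even by a fully decentralized strategy that depends on $n$. For growing horizons, the two theorems give an exact criterion.

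**Corollary 1.** *For a sequence of horizons $T_n$, the following are equivalent:*

1. *$\epsilon(n,T_n)\to0$ in every time-invariant model of Section II that satisfies Assumption 1.*
2. *$T_n/(n\Lambda_k(n))\to0$ for every $k\ge1$.*

*Proof.* By monotonicity, $T_n/\Lambda_d(T_n)\le\max\{T_n,n\}/\Lambda_d(n)$. Under the second statement this is $o(n)$ for every $d$, and Theorem 1 gives the first statement.

If the second statement fails, there are $k\ge1$ and $\theta\in(0,1]$ with $T_n\ge\theta n\Lambda_k(n)$ for infinitely many $n$. For large such $n$, (1) gives
$$\frac{T_n}{\Lambda_k(T_n)}\ge\frac{\theta n\Lambda_k(n)}{\Lambda_k(n^2)}\ge\frac{\theta n}2.$$
By Theorem 2, $\epsilon(n,T_n)$ does not tend to zero in $\mathcal M_k$. ∎

**Remark 3.** Without Assumption 2, the worst-case loss over models with $d\ge5$ states is of order $\min\{1,\sqrt{T/n}\}$ for large $n$ and $T$. For the upper bound, replace Step 3 of Lemma 4 by
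$$\mathbb E\sum_t\chi_t\sqrt{v_t}\le\Big(\sum_t\mathbb E\chi_t^2\Big)^{1/2}\le d\sqrt T.$$
For the lower bound, keep only the reservoir $\mathsf R_0$, and let *move* release each of its agents with probability $1/T$. Use this action during the first $\lfloor T/26\rfloor-2$ steps. At each of these steps, a given agent is released with probability at least $1/(3eT)$, and the proofs of Lemma 5 and Theorem 2 apply. A constant loss at linear horizons is thus possible when the transition probabilities are tuned to $T$.

**Remark 4.** Both theorems concern the deterministic common laws of Section II. Theorem 2 does not extend to privately randomized laws, since a private coin could move part of $\mathsf B$ to $\mathsf A$ directly.

In [1, Corollary 1], the flow is rounded after every step to a nearest point of $\{0,\frac1n,\dots,1\}^d$ in the infinity norm, and the cost of the rounded flow is minimized. This preserves the rate in $n$ for fixed $T$. It does not preserve the range of horizons in Theorem 1.

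**Proposition 1.** *There is a time-invariant model with no coupling in which the quantized strategy loses at least $(T-1)/(2T)$ per step whenever $4$ divides $n$ and $T\ge4n+2$.*

*Proof.* Half of the initial mass lies in an absorbing state. The other half lies in a state with two actions. The first action leads to an absorbing state $\mathsf F$. The second leads to $\mathsf C_1$ or $\mathsf C_2$ with equal probabilities. An agent in $\mathsf C_i$ enters an absorbing state $\mathsf G$ with probability $1/3$, and otherwise stays. The cost is $3$ at $\mathsf F$, $2$ at $\mathsf G$, and $0$ elsewhere.

The first action costs $3(T-1)/2$, with or without rounding. The true cost of the second is at most $T-1$.

Consider the rounded flow of the second action, in units of $1/n$. Until the coordinate $\mathsf G$ reaches $n$, each $\mathsf C_i$ retains at least one unit, because $2/3$ rounds to $1$. For the same reason, $\mathsf G$ gains at least one unit per step. It therefore reaches $n$ by time $n+2$, and it stays there. The rounded cost is at least $2(T-n-1)>3(T-1)/2$, so the quantized strategy chooses the first action. ∎

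## IV. Conclusions

Certainty equivalence was studied over long horizons for cost-coupled Markov chains with Lipschitz costs and common deterministic laws. A time-invariant model with $d$ states can lose a constant per step only at horizons of order at least $n\Lambda_d(n)$. For $d\ge6$, some such model does so at order $n\Lambda_{d-5}(n)$. These bounds identify exactly the horizons for which the approximation is valid in all time-invariant models. The precise number of logarithms for a given $d$ remains open.

## References

[1] J. Arabneydi and A. G. Aghdam, "A certainty equivalence result in team-optimal control of mean-field coupled Markov chains," *IEEE Conf. Decision and Control*, 2017; arXiv:2012.01020.

[2] J. Arabneydi and A. Mahajan, "Team optimal control of coupled subsystems with mean-field sharing," *IEEE Conf. Decision and Control*, 2014.

[3] N. Gast, B. Gaujal, and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," *IEEE Trans. Automatic Control*, 2012.

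[4] W. U. Mondal, V. Aggarwal, and S. V. Ukkusuri, "On the near-optimality of local policies in large cooperative multi-agent reinforcement learning," arXiv:2209.03491.

[5] M. Motte and H. Pham, "Quantitative propagation of chaos for mean field Markov decision process with common noise," arXiv:2207.12738.

[6] S. Munoz, "The optimal rate of convergence in mean field control via recoupled shadow flows," arXiv:2607.11062.

[7] B. Yardim, A. Goldman, and N. He, "When is mean-field reinforcement learning tractable and relevant?" *AAMAS*, 2024; arXiv:2402.05757.

[8] S. Yang, "Mean-field reinforcement learning without synchrony," arXiv:2602.18026.

[9] H. Touchette and S. Lloyd, "Information-theoretic limits of control," *Phys. Rev. Lett.*, vol. 84, 2000.

[10] F. J. Cao, L. Dinis, and J. M. R. Parrondo, "Feedback control in a collective flashing ratchet," *Phys. Rev. Lett.*, vol. 93, 2004.

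[11] T. Colcombet, N. Fijalkow, and P. Ohlmann, "Controlling a random population," arXiv:1911.01195.

[12] H. Gimbert, C. Mascle, and P. Totzke, "Optimally controlling a random population," arXiv:2411.15181.

[13] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole, "Controlling a population," arXiv:1807.00893.

[14] I. M. Sonin, "The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems," *IMS Collections*, vol. 4, 2008.

[15] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, vol. 27, 1977.

## Appendix

### A. Proof of Lemma 1

"Narrow" means $R$-narrow throughout. Assume that a narrow step exists, so that $V\ge1$. Put
$$\Gamma:=V+R^2\le2R^2V,\qquad H:=16R\Gamma,\qquad \lambda_t:=M_t^{-1/2}.$$
If $s$ is narrow and $y_0$ belongs to its interval, orthogonality of martingale increments gives
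$$\mathbb E_\mu[(Y_t-y_0)^2;\mathcal L_s]\le R^2+\sum_{s\le r<t}v_r,\qquad t\ge s. \tag{8}$$

**Step 1: The live mass at narrow steps lies in few ranges.** Let $s$ and $u$ be the first and last narrow steps. Restrict the measure to $\mathcal L_s$, and shift all values so that $0$ lies in the interval of $s$. By (8), $\mathbb E_\mu Y_u^2\le\Gamma$.

The claim is that, for every narrow $t$, the number $\lambda_t$ is within a factor $H$ of $\lambda_u$ or of $|h(e)|$ for some exit $e$. Suppose otherwise. Then $\lambda_u>H\lambda_t$, so $u>t$. Moreover, each exit has $|h(e)|<\lambda_t/H$ or $|h(e)|>H\lambda_t$.

The jumps at step $t$ are at most $R\lambda_t$, and $v_t\ge1$. Thus $\mathbb E_\mu|Y_{t+1}-Y_t|\ge1/(R\lambda_t)$. Jensen's inequality gives $\mathbb E_\mu[|Y_t|;\mathcal L_t]\le\mathbb E_\mu[|Y_{t+1}|;\mathcal L_t]$, so the latter quantity is at least $1/(2R\lambda_t)$. The function $\varphi(y):=\max\{|y|-\lambda_t/(4R),0\}$ is convex, and therefore
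$$\mathbb E_\mu\varphi(Y_u)\ge\mathbb E_\mu\varphi(Y_{t+1})\ge\frac1{2R\lambda_t}-\frac{M_t\lambda_t}{4R}=\frac1{4R\lambda_t}. \tag{9}$$

On the other hand, the contributions to $\mathbb E_\mu\varphi(Y_u)$ are bounded as follows:

- The live states contribute at most $\sqrt{M_u\Gamma}\le\Gamma/(H\lambda_t)$.
- The exits with $|h(e)|<\lambda_t/H$ contribute nothing.
- The other exits contribute at most $\mathbb E_\mu Y_u^2/(H\lambda_t)\le\Gamma/(H\lambda_t)$.

The total is at most $1/(8R\lambda_t)$, which contradicts (9). The claim follows. Consequently, at narrow steps, $\ln M_t$ lies in a union of at most $b+1$ intervals of length $4\ln H$.

**Step 2: Grouping.** Group the narrow steps according to the pair
$$\Big(\big\lfloor2\sqrt\Gamma\ln M_t\big\rfloor,\ \Big\lfloor\Gamma^{-1/2}\sum_{r<t}v_r\Big\rfloor\Big).$$
Both coordinates are monotone in $t$, so the number of groups is at most the sum of the numbers of values they take. By Step 1 and $H\le16\Gamma^{3/2}$, this is at most
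$$(b+1)(8\sqrt\Gamma\ln H+2)+\sqrt\Gamma+1\le C\Gamma^{2/3}. \tag{10}$$

**Step 3: The size of a group.** Now let $s$ and $t$ be the first and last steps of one group. Restrict the measure to $\mathcal L_s$, divide masses by $M_s$, and multiply values by $\sqrt{M_s}$. This preserves $v_r$ and narrowness for $r\ge s$. Shift the values so that $0$ lies in the interval of $s$.

Then $M_s=1$ and $|Y_s|\le R$. For $s\le r\le t$, the grouping and (8) give
$$1-M_r\le\frac1{2\sqrt\Gamma}\le\frac12,\qquad \mathbb E_\mu Y_r^2\le R^2+\sqrt\Gamma.$$
By Cauchy–Schwarz, $\mathbb E_\mu[|Y_r|;\mathcal L_r^c]\le R$. Since $|\mathbb E_\mu Y_r|\le R$, the conditional mean of $Y_r$ on $\mathcal L_r$ has absolute value at most $4R$. If $r$ is narrow, its interval contains this mean and has length at most $2R$. That interval therefore lies in $[-6R,6R]$.

Let $\psi(y):=y^2$ for $|y|\le6R$, and $\psi(y):=12R|y|-36R^2$ otherwise. This function is convex, and $0\le\psi(y)\le12R|y|$. The sequence $\mathbb E_\mu\psi(Y_r)$ is nondecreasing, and it increases by $v_r\ge1$ at each narrow $r\in[s,t)$. Since $t$ is narrow,
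$$\mathbb E_\mu\psi(Y_t)\le12R(6R+R)=84R^2.$$
The group thus has at most $85R^2$ steps. Together with (10) and $\Gamma\le2R^2V$, this proves the lemma. ∎

### B. Proof of Lemma 2

The proof is by induction on $a$, for all $b$ simultaneously. Since $V^{2/3}L^{1/3}\le L+V$, Lemma 1 has the following consequence:
$$\text{if } R\ge1\text{ and }R^4\le CL^{2/9},\text{ then at most } C'(L+V)L^{-1/9}\text{ steps are $R$-narrow.} \tag{11}$$

Let $a=1$. Every possible transition from the live state at time $t$ carries mass at least $pM_t$, so its jump is at most $\sqrt{v_t/(pM_t)}$. An active step with $v_t\le L^{1/9}$ is therefore $R$-narrow for $R=2p^{-1/2}L^{1/18}$, and (11) applies. At most $VL^{-1/9}$ steps have $v_t>L^{1/9}$. This proves the case $a=1$.

Let $a\ge2$, and suppose that the lemma holds for $a-1$. The plan is to cut time into windows of logarithmic length. In a window of moderate variance, each active step will be either narrow or active in a system with one live state fewer.

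**Step 1: Windows.** Choose $\eta\in(0,1]$ with $4\eta\ln(1/p)\le1/9$, and set
$$w:=\lceil\eta\Lambda_1(L)\rceil\le L,\qquad \kappa:=w^2p^{-w/2},\qquad R:=4a\kappa^2.$$
Then $R^4=(4a)^4w^{16}p^{-4w}\le CL^{2/9}$, so (11) applies.

Cut the steps into at most $2L/w$ consecutive windows of at most $w$ steps each. Let $W$ denote the sum of $v_t$ over a window. The windows with $W>w^2$ contain at most $V/w$ steps in total.

Fix a window with $W\le w^2$. Renumber its times from $0$, and let $\mu(x)$, $x\in S_0$, now denote the live masses at its start. Let $\Sigma^x$ be the system restricted to $\{X_0=x\}$. Write $S^x_t$ for its live sets and $v^x_t$ for its variances, so that $v_t=\sum_xv^x_t$.

Every possible path of $\Sigma^x$ has mass at least $\mu(x)p^w$. Each of its jumps is therefore at most $w/\sqrt{\mu(x)p^w}$. Thus, throughout the window,
$$|Y_t-h_0(x)|\le\kappa/\sqrt{\mu(x)}\quad\text{on }\{X_0=x\}. \tag{12}$$

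**Step 2: Active steps in the window.** For each active $t$, choose $x\in S_0$ with $v^x_t\ge1/a$. There are three cases.

*Case 1: $S^x_t\ne S_t$.* If $S^x_r=S_r$ at some time $r$, the same holds at all later times. The steps with $S^x_r\ne S_r$ therefore form an initial segment of the window. On that segment, $\Sigma^x$ is an $(a-1,b)$-system. Multiply its masses by $a$ and apply the induction hypothesis. For each $x$, the number of steps in this case is at most
$$C(w+W)\Lambda_{a-2}(w)^{-1/9}. \tag{13}$$

*Case 2: Some $y\in S_0$ has $\mu(y)\ge R\mu(x)$ and $S^y_t\ne\emptyset$.* Note that $y\ne x$. The steps $r$ with $S^y_r\ne\emptyset$ form an initial segment $\{0,\dots,j-1\}$ that contains $t$.

Modify $\Sigma^x$ on the times $0,\dots,j$ by redirecting every transition into $S^y_r$, $1\le r\le j$, to a new exit of value $h_0(y)$. Keep the values of the old exits and of the remaining live states at time $j$. Recompute the earlier values by backward averaging, and discard the states that are no longer reached.

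For $r<j$, the live states now lie in $S_r\setminus S^y_r$. The nonzero transition probabilities are still at least $p$. The result is therefore an $(a-1,b+1)$-system. Denote its martingale by $\tilde Y$ and its variances by $\tilde v_r$.

Both $Y$ and $\tilde Y$ are martingales on the paths of $\Sigma^x$, for the same filtration. They agree at time $j$ unless the path has entered some $S^y_r$. Such a path ends in a state that is reachable from $y$, so (12) gives $|\tilde Y_j-Y_j|\le\kappa/\sqrt{\mu(y)}$. Hence
$$\sum_{r<j}\big(\sqrt{\tilde v_r}-\sqrt{v^x_r}\big)^2\overset{(a)}{\le}\mathbb E_\mu[(\tilde Y_j-Y_j)^2;X_0=x]\le\frac{\kappa^2\mu(x)}{\mu(y)}\le\frac1{4a},$$
where $(a)$ uses the triangle inequality in $L^2$ and the orthogonality of the increments of $\tilde Y-Y$.

It follows that $\tilde v_t\ge1/(4a)$ and $\sum_r\tilde v_r\le2W+1$. Multiply the masses by $4a$ and apply the induction hypothesis. For each pair $(x,y)$, the number of steps in this case is again bounded as in (13).

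*Case 3: Neither of the above holds.* All mass that is live at time $t$ then comes from initial states $y$ with $\mu(y)<R\mu(x)$. Thus $M_t\le aR\mu(x)$. Since $S_t=S^x_t$, inequality (12) places all values of $Y_t$ and $Y_{t+1}$ on $\mathcal L_t$ in an interval of length
$$\frac{2\kappa}{\sqrt{\mu(x)}}\le\frac{2\kappa\sqrt{aR}}{\sqrt{M_t}}=\frac R{\sqrt{M_t}}.$$
So step $t$ is $R$-narrow in the original system.

**Step 3: Summation.** Each window has at most $a$ choices of $x$ and $a^2$ choices of $(x,y)$. Sum (13) over these choices and over the windows. Use (11) for Case 3, and add the steps of the windows with $W>w^2$. The number of active steps is at most
$$C(L+V)\Lambda_{a-2}(w)^{-1/9}+C(L+V)L^{-1/9}+V/w.$$
By (1), $\Lambda_{a-1}(L)\le L$ and
$$\Lambda_{a-1}(L)=\Lambda_{a-2}(\Lambda_1(L))\le\Lambda_{a-2}(w)/\eta\le w/\eta.$$
Each of the three terms is therefore at most $C(L+V)\Lambda_{a-1}(L)^{-1/9}$, which completes the induction. ∎
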